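# Asymptotic Optimality of Weighted Voting Among Syndrome-based Fusion Rules in Large Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the best delay attainable by memoryless fusion of 1-bit feedback in heterogeneous distributed quickest change detection, when the number $N$ of independent sensors may grow with the false alarm constraint $\gamma$. The converses cover all syndrome-based rules, with arbitrary and time-varying local processing. Under a uniform exponential-moment condition, any such scheme whose delay and total Kullback-Leibler divergence (KLD) are $e^{o(\sqrt{\log\gamma})}$ is matched by a weighted vote of sliding-window tests, up to factors $1+o(1)$ in the delay and in $\log\gamma$. For finitely many sensor types in comparable proportions and $(\log\log\gamma)^{\omega(1)}\le N=o(\log\gamma)$, the optimal second-order term is found. The consensus rule attains it if and only if $N\le(\log\gamma)^{1/3+o(1)}$. For $(\log\gamma)^{1/3+\delta}\le N=o(\log\gamma)$, the third-order term is found as well. It is attained by a KLD-weighted vote of local CUSUMs, and it gives the asymptotic price of anonymity as an explicit measure of heterogeneity.

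## I. Introduction

In quickest change detection (QCD), a change of distribution must be declared promptly while the average run length (ARL) to false alarm stays above a level $\gamma$. Page's cumulative sum (CUSUM) test [1] solves the centralized problem, asymptotically by Lorden [2] and exactly by Moustakides [3].

In distributed QCD, sensors report over band-limited links. Mei [4] proved that for a fixed network, waiting until all local CUSUMs are simultaneously large is first-order optimal. This consensus rule nevertheless does poorly in simulations [4], [5], and Banerjee and Fellouris [6] used a second-order analysis to argue for smaller quorums. A fusion center that accumulates past messages can do better [7]. Our subject is *simultaneous* rules, which use only the current bits.

Anonymity in heterogeneous networks was studied for unquantized data in [8], [9]. For heterogeneous distributed QCD (HetDQCD) with 1-bit feedback, Li and Huang [10] proposed weighted voting with heuristic KLD weights, and left the optimal weights open. In [11] they described all simultaneous rules by their triggering syndromes and bounded their delays. Finding this family too large to optimize, they returned to weighted voting. They also asked for a heterogeneity metric that captures the loss from anonymity. The analyses in [4], [6], [10], [11] fix $N$ and let $\gamma\to\infty$. In that limit consensus always wins eventually, although the practical question is how to design a rule when it does not.

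We let the network grow and optimize over all simultaneous schemes, including the local rules.

1. Under a uniform exponential-moment condition and a mild growth condition, weighted voting is first-order optimal, uniformly in the number and heterogeneity of the sensors (Theorem 1 and Corollary 1). For Gaussian mean shifts this gives a formula for the optimal delay (Corollary 2).
2. For finitely many comparably sized groups and $(\log\log\gamma)^{\omega(1)}\le N=o(\log\gamma)$, we find the optimal second-order term. Consensus stops attaining it at $N=(\log\gamma)^{1/3+o(1)}$ (Theorem 2).
3. In the same model, slightly above this transition and up to $N=o(\log\gamma)$, we find the third-order term with and without anonymity (Theorem 3). The KLD weights of [10] attain the optimum once the thresholds and quorum are chosen correctly. The gap between the two optima is the metric sought in [11].

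Several ingredients are classical. Log-odds weights are due to Chair and Varshney [12], and maximizing the KLD of each message in a large network goes back to Tsitsiklis [13], [14]. Lemma 1 adapts the block argument of Lorden [2] and Lai [15]. The factor $2/\pi$ is the familiar low-SNR efficiency of a hard limiter; see [16] for the KLD of thresholded Gaussian data. The weakness of unanimity with many sites is noted for fixed-sample tests in [17]. A tradeoff like the one behind our $\sqrt{n\log n}$ term occurs in sparse feedback coding [18]. To our knowledge, the uniform optimality, the transition and the third-order expansions are new.

Section II gives the model. Section III treats general networks, and Section IV treats weighted voting on local CUSUMs. Section V gives numerical examples, and Section VI concludes. Proofs are in the Appendix.

## II. Background

### A. Problem formulation

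Sensor $i\in[N]$ observes $X_t^i$, with law $f_i$ for $t\le\nu$ and $g_i$ for $t>\nu$. All observations are independent, and $f_i\ne g_i$ are mutually absolutely continuous. We write $P_\nu,E_\nu$ for probability and expectation, and $\mathcal F_t$ for the history of all sensors. Let

$$Z_t^i=\log\frac{dg_i}{df_i}(X_t^i),\qquad S_m^i=\sum_{t=1}^mZ_t^i .$$

Under $P_0$, $Z_t^i$ has mean $\mathcal I_i$ and variance $\sigma_i^2$. Throughout,

$$\mathcal I=\sum_i\mathcal I_i,\qquad \Gamma=\log\gamma,\qquad n=\Gamma/\mathcal I .$$

Thus $n$ is the first-order delay of the centralized CUSUM test. A stopping time $\rho$ is judged by $\mathrm{ARL}(\rho)=E_\infty[\rho]$ and by its worst-case expected detection delay

$$\mathrm{EDD}(\rho)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_\nu[(\rho-\nu)^+\mid\mathcal F_\nu].$$

**Definition 1.** A *simultaneous scheme* consists of bits $B_t^i=\phi_t^i(X_1^i,\dots,X_t^i)$ and sets of syndromes $\Omega_t\subseteq\{0,1\}^N$. It stops at $\rho=\inf\{t\ge1:B_t\in\Omega_t\}$. It is *anonymous* if membership in $\Omega_t$ depends only on the number of ones. It is a *consensus* scheme if $\Omega_t=\{(1,\dots,1)\}$.

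Let $D^*$, $D_{\rm an}$ and $D_{\rm con}$ be the infima of the EDD, subject to $\mathrm{ARL}\ge\gamma$, over these three classes. Then $D^*\le D_{\rm an}\le D_{\rm con}$.

We assume that, for some $V\ge1$,

$$\log E_0e^{\theta Z_1^i}\le\mathcal I_i(\theta+V\theta^2)\qquad(0\le\theta\le1,\ i\in[N]).\tag{1}$$

All Gaussian mean shifts satisfy (1) with $V=1$. Any finite family of pairs $(f,g)$ with $E_0e^{Z}<\infty$ satisfies it for some $V$.

### B. Local CUSUM and voting rules

The local CUSUM is $W_t^i=\max\{0,W_{t-1}^i\}+Z_t^i$, with $W_0^i=0$. It equals $\max_{0\le s<t}(S_t^i-S_s^i)$, so time reversal and Ville's inequality give

$$P_\infty(W_t^i>h)\le e^{-h}.\tag{2}$$

The syndrome-based rules of [11] take $B_t^i=\mathbf 1\{W_t^i>h_i\}$ and a fixed monotone $\Omega$. A *weighted $M$ voting rule* stops when $\sum_i\alpha_iB_t^i\ge M$.

An *$m$-sample test* consists of bits $B^i=\phi^i(X_1^i,\dots,X_m^i)$ and one set $\Omega$. Its size is $P_\infty(B\in\Omega)$ and its power is $P_0(B\in\Omega)$.

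**Lemma 1.**

(a) Let $m<\gamma/2$. If every $m$-sample test of size at most $2m/\gamma$ has power at most $\beta$, then $D^*\ge(m+1)(1-m\beta)$. The same holds for $D_{\rm an}$ with anonymous tests and for $D_{\rm con}$ with consensus tests.

(b) If $P_\infty(B_t\in\Omega_t)\le1/(2\gamma)$ for all $t$, then $\mathrm{ARL}\ge\gamma$.

(c) Suppose that for each $t\ge m$, an event determined by the last $m$ observations forces $B_t\in\Omega_t$. If this event has probability at least $1-\delta$ when those observations are post-change, then $\mathrm{EDD}\le m/(1-\delta)$.

*Proof:* See Appendix A.

## III. Syndrome-based Fusion in Networks of Any Size

Let $d(q\|p)$ be the binary KLD. The information that one bit can retain from $m$ samples is

$$\kappa_i(m)=\max_A d\big(P_0(A)\,\|\,P_\infty(A)\big),\qquad K(m)=\sum_i\kappa_i(m),$$

where $A$ ranges over events determined by $X_1^i,\dots,X_m^i$. The maximum is attained by a likelihood-ratio test, $\{S_m^i>b_i\}$ or $\{S_m^i\ge b_i\}$ [14]. Let $p_i<q_i$ be its probabilities under $P_\infty$ and $P_0$.

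Define the rule $\bar\rho_m$ as follows. Sensor $i$ sends $0$ before time $m$. From then on it applies this test to its last $m$ samples. The fusion center uses the weighted vote with

$$\alpha_i=\log\frac{q_i(1-p_i)}{p_i(1-q_i)},\qquad M=\log(2\gamma)+\sum_i\log\frac{1-p_i}{1-q_i}.\tag{3}$$

**Theorem 1.** For $V\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C=C(V,\varepsilon)$ with the following property. For every network satisfying (1), every $m\ge1$, and every $\gamma$ with $\Gamma\ge C\log^2(2+m+m\mathcal I)$:

(a) if $K(m)\le(1-\varepsilon)\Gamma$, then $D^*\ge(1-\varepsilon)(m+1)$;

(b) if $K(m)\ge(1+\varepsilon)\Gamma$, then $\mathrm{ARL}(\bar\rho_m)\ge\gamma$ and $\mathrm{EDD}(\bar\rho_m)\le(1+\varepsilon)m$.

**Corollary 1.** There is $C'=C'(V,\varepsilon)$ such that the following holds under (1). If a simultaneous scheme has $\mathrm{ARL}\ge\gamma$ and $\mathrm{EDD}=D$, where $\Gamma\ge C'\log^2(2+D+D\mathcal I)$, then some weighted vote of sliding-window tests has

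$$\mathrm{EDD}\le(1+\varepsilon)D,\qquad \mathrm{ARL}\ge\gamma^{1-\varepsilon}.$$

*Proof of Theorem 1 and Corollary 1:* See Appendix B.

**Remark 1.** The constants depend neither on $N$ nor on the ratios $\mathcal I_i/\mathcal I_j$. For a given $m$, the design takes $N$ one-dimensional maximizations and no search of the Hasse diagram.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $Q=1-\Phi$. Put

$$k(x)=\max_u d\big(\Phi(u+\sqrt{2x})\,\|\,\Phi(u)\big).$$

**Corollary 2.** Consider any sequence of networks with $f_i=\mathcal N(0,1)$ and $g_i=\mathcal N(\mu_i,1)$, such that $\gamma\to\infty$, $n\to\infty$ and $\log n=o(\sqrt\Gamma)$. Let $\tau$ solve $\sum_ik(\tau\mathcal I_i)=\Gamma$. Then $D^*\sim\tau$, and weighted voting attains this delay with $\mathrm{ARL}\ge\gamma$. Moreover:

(a) $n\le\tau\le2n$.

(b) $D^*\sim n$ if and only if $\sum_{i:\,n\mathcal I_i\le c}\mathcal I_i=o(\mathcal I)$ for every fixed $c$. For identical sensors, this means $N=o(\log\gamma)$.

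(c) If $\max_in\mathcal I_i\to0$, then $D^*\sim(\pi/2)\,n$.

*Proof:* See Appendix C.

Part (b) marks the exact limit of first-order centralized performance for these networks. Beyond it, no choice of local rules or syndromes recovers the centralized delay.

## IV. Weighted $M$ Voting on Local CUSUMs

We now take the grouped model of [11] and let the groups grow.

**Assumption G.** There are $L$ groups, with $L$ fixed. Each has a fixed pair $(f,g)$ with $E_0e^Z<\infty$ and contains at least a fixed positive fraction of the sensors. Also $\gamma\to\infty$ and $N=o(\Gamma)$.

Under this assumption, $\mathcal I\asymp N$ and $n\asymp\Gamma/N\to\infty$. Let

$$\bar\sigma=\frac1{\mathcal I}\sum_i\sigma_i,\qquad \mathcal I_{\max}=\max_i\mathcal I_i .$$

**Theorem 2.** Suppose that Assumption G holds and that $N$ eventually exceeds every fixed power of $\log\log\gamma$. Then

$$D^*=n+(1+o(1))\,\bar\sigma\sqrt{n\min\{2\log N,\ \log n\}}.\tag{4}$$

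The same expansion holds for $D_{\rm an}$, and it is attained by anonymous voting on local CUSUMs. Furthermore,

$$D_{\rm con}-n\sim D^*-n\quad\Longleftrightarrow\quad N\le(\log\gamma)^{1/3+o(1)}.\tag{5}$$

*Proof:* See Appendix E.

Anonymity is therefore free to second order in this range. It appears in the next term.

Given positive weights $J=(J_i)$ and an integer $m$, set

$$h_i=m\mathcal I_i-z_i\sigma_i\sqrt m,\qquad z_i=\sqrt{\log\frac{mJ_i^2}{2\pi\sigma_i^2}},\qquad \Delta=\Big(1+\frac1{\sqrt{\log m}}\Big)\frac{\sum_i\sigma_i}{\sqrt{m\log m}}.\tag{6}$$

Take the least $m\ge n$ for which

$$\sum_ih_i-m\Delta\ge\log(2\gamma)+N\log2,\tag{7}$$

and define

$$\rho_J=\inf\Big\{t:\sum_iJ_i\mathbf 1\{W_t^i>h_i\}\ge\sum_iJ_i-\Delta\Big\}.$$

The choice $J_i=\mathcal I_i$ gives the KLD weights of [10]. The choice $J_i=\mathcal I_{\max}$ gives an anonymous voting rule.

**Theorem 3.** Suppose that Assumption G holds and $N\ge\sqrt n\log^3n$. This is the case, for example, if $(\log\gamma)^{1/3+\delta}\le N=o(\log\gamma)$ for a fixed $\delta>0$. Let

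$$\beta=\frac1{\mathcal I}\sum_i\sigma_i\log\frac{e\,\mathcal I_i}{\sqrt{2\pi}\,\sigma_i},\qquad H=\frac1{\mathcal I}\sum_i\sigma_i\log\frac{\mathcal I_{\max}}{\mathcal I_i}.$$

Then

$$D^*=n+\bar\sigma\sqrt{n\log n}+(\beta+o(1))\sqrt{\frac n{\log n}},\tag{8}$$

$$D_{\rm an}=D^*+(H+o(1))\sqrt{\frac n{\log n}}.\tag{9}$$

The rule $\rho_J$ has $\mathrm{ARL}\ge\gamma$. It attains (8) with $J_i=\mathcal I_i$, and (9) with $J_i=\mathcal I_{\max}$.

*Proof:* See Appendix F.

**Remark 2.** The rule $\rho_J$ tolerates about $N/\sqrt{n\log n}$ dissenting sensors. Up to logarithmic factors, this number reaches one at $N=(\log\gamma)^{1/3}$, which explains (5).

**Remark 3.** The metric $H$ vanishes exactly when all KLDs agree, even if the distributions differ. An anonymous fusion center must charge each missing vote as though it came from the most informative group. Weaker sensors respond by lowering their thresholds, and $H$ measures the resulting loss.

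## V. Numerical Examples

We evaluate the formulas on the Gaussian examples of [11]; no simulations are reported. The groups have proportions $4:3:3$, and $\sigma_i=\mu_i$, $\mathcal I_i=\mu_i^2/2$. The means $(0.35,0.75,1)$ give $H\approx1.64$, while $(0.75,0.85,1)$ give $H\approx0.69$.

The transition scale $(\log\gamma)^{1/3}$ is about $1.9$ at $\gamma=10^3$ and about $3.0$ at $\gamma=10^{12}$. This suggests that even small networks lie outside the regime favoring consensus, in line with the simulations in [4], [5]. The expansions converge slowly, so these values are only indicative.

## VI. Conclusions

Under the stated moment and growth conditions, the whole family of syndrome-based schemes offers no first-order gain over weighted voting. For finitely many comparably sized groups with $(\log\gamma)^{1/3+\delta}\le N=o(\log\gamma)$, it offers none through the third order, and the loss from anonymity is $(H+o(1))\sqrt{n/\log n}$. Our converses do not cover fusion centers with memory or dependent sensors, and Theorem 2 does not cover fixed or very slowly growing $N$. We also leave open whether the factor $2$ in Corollary 2(a) can be replaced by $\pi/2$.

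## Appendix

### A. Proof of Lemma 1

(a) Let $\mathrm{ARL}(\rho)\ge\gamma$. Suppose that for every $j\ge0$,

$$P_\infty(\rho\le(j+1)m\mid\mathcal F_{jm})>2m/\gamma\quad\text{a.s. on }\{\rho>jm\}.$$

Then $\mathrm{ARL}(\rho)\le m\sum_j(1-2m/\gamma)^j=\gamma/2$, a contradiction. Hence, for some $\nu=jm$, a set of histories of positive probability satisfies both $\rho>\nu$ and $P_\infty(\rho\le\nu+m\mid\mathcal F_\nu)\le2m/\gamma$. Fix one of these histories whose conditional delay is at most $\mathrm{EDD}(\rho)$.

Given this history, each event $\{B_{\nu+t}\in\Omega_{\nu+t}\}$, $1\le t\le m$, is an $m$-sample test on fresh independent data. It is contained in $\{\rho\le\nu+m\}$, so its size is at most $2m/\gamma$. By the union bound, $\rho-\nu\ge m+1$ with conditional $P_\nu$-probability at least $1-m\beta$. These tests inherit anonymity or consensus from the scheme.

(b) The union bound gives $\mathrm{ARL}\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.

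(c) The forcing events at times $\nu+m,\nu+2m,\dots$ are independent of each other and of $\mathcal F_\nu$. ∎

### B. Proof of Theorem 1 and Corollary 1

Put $\eta=\varepsilon^2/72$, $x_i=m\mathcal I_i$, $K=K(m)$ and $\Lambda=4+2\log(1+m\mathcal I)$. For any $m$-sample test, let $\ell_i$ be the log-likelihood ratio of the bit $B^i$, and let $\ell=\sum_i\ell_i$. Then $E_0e^{-\ell_i}=1$ and $E_0\ell_i\le\kappa_i\le x_i$. Jensen's inequality and (1) give

$$E_0e^{\theta\ell_i}\le E_0e^{\theta S_m^i}\le e^{x_i(\theta+V\theta^2)},\qquad0\le\theta\le1.\tag{10}$$

Call sensor $i$ *strong* if $x_i\ge x_0$ and *weak* otherwise. Here $x_0\ge V/\eta^2$ is a large constant depending only on $V$ and $\eta$.

*Strong sensors.* Letting $\theta\to0$ in (1) gives $\sigma_i^2\le2V\mathcal I_i$. The event $\{S_m^i>(1-\eta/3)x_i\}$ has $p\le e^{-(1-\eta/3)x_i}$. By Chebyshev's inequality, it has $1-q\le18V/(\eta^2x_i)$. Since $d(q\|p)\ge q\log(1/p)-\log2$, a large enough $x_0$ ensures

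$$\kappa_i\ge(1-\eta)x_i.\tag{11}$$

*Weak sensors.* For an absolute constant $c$ and all real $y$,

$$y^2e^{|y|/\Lambda}\le c\Lambda\,(y+e^{-y}-1)+ce^{-\Lambda/2}(e^y+e^{-y}-2).$$

Both terms on the right are nonnegative. For $y\le0$ the first suffices, because $\Lambda\ge4$. For $0\le y\le\Lambda$ it suffices because $y+e^{-y}-1\ge y^2/(2+y)$. For $y>\Lambda$ the second suffices, because $y^2e^{y/4}=O(e^{y/2})$.

At $y=\ell_i$, the two brackets have expectations $E_0\ell_i\le\kappa_i$ and $E_0e^{\ell_i}-1\le e^{(1+V)x_i}-1$. For weak sensors the latter is at most a constant times $x_i$. Since $e^{-\Lambda/2}\sum_ix_i\le1$, we obtain

$$\sum_{i\text{ weak}}E_0\big[\ell_i^2e^{|\ell_i|/\Lambda}\big]\le c_1\Lambda(K+1),\tag{12}$$

where $c_1\ge V$ depends only on $V$ and $\varepsilon$.

*Part (a).* Take $\theta=\eta/(c_1\Lambda)$. For strong sensors, (10) and (11) give $\log E_0e^{\theta\ell_i}\le\theta(1+3\eta)\kappa_i$. For weak sensors, use $e^{\theta y}\le1+\theta y+\theta^2y^2e^{|y|/\Lambda}$ and (12). By independence,

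$$\log E_0e^{\theta\ell}\le\theta\big[(1+4\eta)K+1\big]\le\theta\big[(1-\varepsilon/2)\Gamma+1\big].$$

Split according to whether $\ell>(1-\varepsilon/4)\Gamma$. A test of size at most $2m/\gamma$ then has power at most

$$e^{-\theta(\varepsilon\Gamma/4-1)}+2m\,e^{-\varepsilon\Gamma/4}.$$

For large $C$ this is at most $\varepsilon/m$, and $m<\gamma/2$. Apply Lemma 1(a).

*Part (b).* Use the optimal bits, so that $E_0\ell_i=\kappa_i$. The vote (3) is exactly the test $\ell\ge\log(2\gamma)$. Its size is at most $1/(2\gamma)$, and it cannot fire before time $m$. Lemma 1(b) gives the ARL bound.

For a strong sensor, apply $y^+\le e^{\theta y}/\theta$ and (10) with $\theta=\eta/V$:

$$E_0(\ell_i-(1+\eta)x_i)^+\le V/\eta\le\eta x_i .$$

With (11), this gives $E_0|\ell_i-\kappa_i|=2E_0(\ell_i-\kappa_i)^+\le6\eta x_i\le8\eta\kappa_i$. The variance of the sum over weak sensors is bounded by (12). Hence, for large $C$,

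$$E_0|\ell-K|\le8\eta K+\sqrt{c_1\Lambda(K+1)}\le9\eta K .$$

Also $\log(2\gamma)\le(1+\varepsilon/2)\Gamma\le(1-\varepsilon/4)K$. By Markov's inequality, the vote fails with probability at most $36\eta/\varepsilon=\varepsilon/2$. Lemma 1(c) completes the proof.

*Corollary 1.* Apply the theorem with $\varepsilon'=\varepsilon/3$ and $m=\lfloor D/(1-\varepsilon')\rfloor\ge1$. Since $(1-\varepsilon')(m+1)>D\ge D^*$, part (a) forces $K(m)>(1-\varepsilon')\Gamma$. Now apply part (b) with $\Gamma$ replaced by $\Gamma(1-\varepsilon')/(1+\varepsilon')$. ∎

### C. Proof of Corollary 2

Here $\kappa_i(m)=k(m\mathcal I_i)$. Put $s=\sqrt{2x}$. The identity $d(q\|p)=\int_p^q\frac{q-v}{v(1-v)}\,dv$ gives

$$d\big(\Phi(u+s)\|\Phi(u)\big)=\iint_{u<y<y'<u+s}\frac{\varphi(y)\varphi(y')}{\Phi(y)Q(y)}\,dy\,dy'.$$

The triangle has area $x$. The integrand is positive and continuous, and it tends to zero at infinity on each strip $|y-y'|\le s$. Therefore $k$ is continuous and strictly increasing, and

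$$\lim_{x\to0}\frac{k(x)}x=\max_y\frac{\varphi(y)^2}{\Phi(y)Q(y)}=\frac2\pi .$$

The last equality follows from Pólya's inequality $4\Phi(y)Q(y)\ge e^{-2y^2/\pi}$ [19].

By (11), $k(x)/x\to1$ as $x\to\infty$. Also $k(x)<x$, since one bit is not a sufficient statistic. Taking $u=-s$ gives

$$k(x)\ge-\tfrac12\log\big(4\Phi(s)Q(s)\big)\ge s^2/4=x/2 .$$

Here we used $(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$, which compares the Gaussian measure of a square with that of its inscribed disc. This proves (a).

Fix $\delta>0$. The properties above imply $\inf_{x>0}k((1+\delta)x)/k(x)>1$. Thus, for some small fixed $\varepsilon<\delta$,

$$K(\lfloor\tau/(1+\delta)\rfloor)\le(1-\varepsilon)\Gamma,\qquad K(\lceil(1+\delta)\tau\rceil)\ge(1+\varepsilon)\Gamma .$$

Both window lengths are $O(n)$, so the growth condition of Theorem 1 holds eventually. Letting $\delta\to0$ gives $D^*\sim\tau$ and attainability.

Finally,

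$$\frac n\tau=\sum_i\frac{\mathcal I_i}{\mathcal I}\cdot\frac{k(\tau\mathcal I_i)}{\tau\mathcal I_i}.$$

The function $k(x)/x$ is bounded away from $1$ on bounded sets. Together with its two limits, this gives (b) and (c). ∎

### D. A converse bound for Theorems 2 and 3

In the rest of the Appendix, $m\sim n$ and

$$\theta=\frac{\log^2m}{N\sqrt m}.$$

Under either theorem's hypotheses, $\theta\sqrt m\to0$. Constants depend only on the $L$ groups and on the lower bound for their proportions. Each $\sigma_i$ is positive, since $f_i\ne g_i$.

We use Cramér's theorem [20, Ch. VIII]. For i.i.d. summands with a moment generating function finite near zero, it states that

$$P_0\big(S_m^i\le m\mathcal I_i-z\sigma_i\sqrt m\big)=Q(z)\Big(1+O\Big(\frac{1+z^3}{\sqrt m}\Big)\Big)\tag{13}$$

uniformly for $0\le z\le m^{1/6}$. It applies because $E_0e^{\pm Z}<\infty$.

Let $\psi(u)=\min_{z\ge0}\{z+uQ(z)\}$. For large $u$ the minimizer satisfies $u\varphi(z)=1$. Hence $\psi(u)\sim\sqrt{2\log u}$, and for fixed $c>0$,

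$$\psi\big((c+o(1))\sqrt m\big)=\sqrt{\log m}+\frac{\log(ec/\sqrt{2\pi})+o(1)}{\sqrt{\log m}}.\tag{14}$$

**Lemma 2.** Let $w\in[0,m\mathcal I_{\max}]\cup\{\infty\}$. Let $A$ be an event determined by $m$ samples of sensor $i$, and put $a=-\log P_\infty(A)$. Define $Y=a$ on $A$ and $Y=-(w-a)^+$ off $A$, with $Y=-\infty$ off $A$ if $w=\infty$. Set

$$w_i=\max\{w,\ m\mathcal I_i-2\sigma_i\sqrt{m\log m}\},\qquad u_i=\frac{1-e^{-\theta w_i}}{\theta\sigma_i\sqrt m}.$$

Then, uniformly in $A$,

$$E_0e^{\theta Y}\le\exp\{\theta(m\mathcal I_i-\sigma_i\sqrt m\,\psi_i)\},\qquad \psi_i=\min\{\psi((1-o(1))u_i),\ 2\sqrt{\log m}\}.$$

*Proof:* Note that $u_i\to\infty$. If $a=\infty$, then $Y\le0$ a.s. and the bound is immediate. Otherwise write $a=m\mathcal I_i-z\sigma_i\sqrt m$ and $q=P_0(A)$. A change of measure gives

$$1-q\ge P_0(S_m^i\le a-3\log m)-m^{-3}.\tag{15}$$

*Case $z>2\sqrt{\log m}$.* The bound follows from $Y\le a$.

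*Case $0\le z\le2\sqrt{\log m}$.* By (13) and (15), $1-q\ge(1-o(1))Q(z)$. Off $A$ we have $Y=a-\max\{a,w\}\le a-w_i$. Therefore

$$E_0e^{\theta Y}\le e^{\theta a}\big[1-(1-q)(1-e^{-\theta w_i})\big]\le\exp\big\{\theta m\mathcal I_i-\theta\sigma_i\sqrt m\,[z+(1-o(1))u_iQ(z)]\big\}.$$

*Case $z<0$.* By (15), $1-q\ge1/3$ for large $m$. Put $y=(a-m\mathcal I_i)/\sqrt m>0$ and $s=m^{-1/2}$. Hölder's inequality and (1) give $q^{1+s}e^{sa}\le E_0e^{sS_m^i}\le Ce^{sm\mathcal I_i}$. Thus

$$q\le Ce^{-y/2}.\tag{16}$$

Since $\theta\sqrt m\to0$, it follows that $q(e^{\theta\sqrt m\,y}-1)\le C'\theta\sqrt m$.

Off $A$, we have $1-e^{\theta(Y-m\mathcal I_i)}\ge c(1-e^{-\theta w_i})$ for a constant $c>0$. This is clear for $w=\infty$. For finite $w$, it follows from $Y\le0$, $w_i\le m\mathcal I_{\max}$ and the concavity of $1-e^{-x}$. Consequently,

$$E_0e^{\theta(Y-m\mathcal I_i)}\le1+C'\theta\sqrt m-\tfrac c3\,\theta\sigma_i\sqrt m\,u_i\le e^{-\theta\sigma_i\sqrt m\,\psi(u_i)}$$

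for large $m$, because $\psi(u)=o(u)$. ∎

The bound also holds for $Y\equiv0$. For one such variable $Y_i$ at each sensor, Chernoff's inequality gives

$$P_0\Big(\sum_iY_i>m\mathcal I-\sqrt m\sum_i\sigma_i\psi_i+\frac{3N\sqrt m}{\log m}\Big)\le m^{-3}.$$

Put $\Gamma'=\Gamma-\log(2m)-N\log2$. Since $\Gamma=n\mathcal I$ and $\mathcal I\asymp N$, we obtain the following criterion. For fixed $\varepsilon>0$ and large $\gamma$,

$$m\le n+\frac{\sqrt m}{\mathcal I}\sum_i\sigma_i\psi_i-\varepsilon\sqrt{\frac m{\log m}}\quad\Longrightarrow\quad P_0\Big(\sum_iY_i\ge\Gamma'\Big)\le m^{-3}.\tag{17}$$

Now consider any $m$-sample test of size at most $2m/\gamma$. At each sensor, choose a bit value of $P_\infty$-probability at least $1/2$, and call the other value its *alarm*. Let $A_i$ be the alarm event, and let $a_i=-\log P_\infty(A_i)$. A syndrome with alarm set $\mathcal S$ has *cost* $c(\mathcal S)=\sum_{i\in\mathcal S}a_i$. Its $P_\infty$-probability is at least $2^{-N}e^{-c(\mathcal S)}$, so

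$$\text{every triggering syndrome has }c(\mathcal S)\ge\Gamma'.\tag{18}$$

With $w=0$, the sum $\sum_iY_i$ is the cost of the observed syndrome. Under the hypothesis of (17), the power is therefore at most $m^{-3}$. Lemma 1(a) gives $D^*\ge m$.

For a consensus test, take instead $A_i=\{B^i=1\}$ and $w=\infty$. Its size is $e^{-\sum_ia_i}$, so triggering again implies $\sum_iY_i\ge\Gamma'$. The hypothesis of (17), with $w=\infty$, thus gives $D_{\rm con}\ge m$.

### E. Proof of Theorem 2

*Lower bounds.* For $w=0$ we have $u_i\asymp\min\{\sqrt m,\ N/\log^2m\}$. Since $\log\log m=o(\log N)$, it follows that $\psi_i\sim\sqrt{\min\{\log n,\ 2\log N\}}$. For any fixed $\delta\in(0,1)$, the hypothesis of (17) then holds for

$$m=\Big\lfloor n+(1-\delta)\bar\sigma\sqrt{n\min\{2\log N,\ \log n\}}\Big\rfloor .$$

This proves the lower bound in (4). For $w=\infty$ we have $u_i\asymp N/\log^2m$, and the same argument gives

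$$D_{\rm con}\ge n+(1-o(1))\,\bar\sigma\sqrt{n\min\{2\log N,\ 4\log n\}}.\tag{19}$$

*Consensus for $N\le n$.* Let $z=\sqrt{2\log N}$ and $h_i=m\mathcal I_i-z\sigma_i\sqrt m$. Take the least $m\ge n$ with $\sum_ih_i\ge\log(2\gamma)$. Then $m=n+(1+o(1))\bar\sigma z\sqrt n$. Stop when $W_t^i>h_i$ for all $i$. By (2) and Lemma 1(b), $\mathrm{ARL}\ge\gamma$.

Let $s_i=z/(\sigma_i\sqrt m)$, which tends to zero. Then

$$\log E_0e^{-s_iZ_1^i}=-s_i\mathcal I_i+\tfrac12s_i^2\sigma_i^2+O(s_i^3)\le-\tfrac12s_i\mathcal I_i .$$

Apply Chernoff's inequality, using the expansion for the first $m$ summands and the upper bound for the next $j$:

$$P_0(S_{m+j}^i\le h_i)\le e^{-z^2/2+o(1)}e^{-js_i\mathcal I_i/2}.$$

Since $W_{\nu+t}^i\ge S_{\nu+t}^i-S_\nu^i$ and $Ne^{-z^2/2}=1$,

$$\mathrm{EDD}\le m+\sum_{j\ge0}\sum_iP_0(S_{m+j}^i\le h_i)=m+O(\sqrt m/z).$$

Therefore, for $N\le n$,

$$D_{\rm con}\le n+(1+o(1))\,\bar\sigma\sqrt{2n\log N}.\tag{20}$$

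*Conclusion.* If $N<\sqrt n\log^3n$, then (20) matches (4). Otherwise the anonymous rule $\rho_J$ matches (4), by the achievability part of Appendix F, which does not use the present theorem.

Comparing (4) with (19) and (20) shows that $D_{\rm con}-n\sim D^*-n$ exactly when $2\log N\le(1+o(1))\log n$. Since $\log n=\log\Gamma-\log N+O(1)$, this is (5). ∎

### F. Proof of Theorem 3

Every $m$ considered below is $n+O(\sqrt{n\log n})$. Replacing $m$ by $n$ in $\sqrt{m\log m}$ or $\sqrt{m/\log m}$ therefore costs only $O(\log n)$.

*Achievability.* For either choice of $J$ we have $h_i\le mJ_i$. If $\omega$ is the set of positive votes in a triggering syndrome, then

$$\sum_{i\in\omega}h_i\ge\sum_ih_i-m\Delta .$$

By (2), (7) and a union bound over at most $2^N$ syndromes, the triggering probability under $P_\infty$ is at most $1/(2\gamma)$ at each time. Thus $\mathrm{ARL}\ge\gamma$.

Expanding (6) gives

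$$\sum_ih_i-m\Delta=\mathcal I\Big[m-\bar\sigma\sqrt{m\log m}-(\beta_J+o(1))\sqrt{\frac m{\log m}}\Big],\qquad \beta_J=\frac1{\mathcal I}\sum_i\sigma_i\log\frac{eJ_i}{\sqrt{2\pi}\,\sigma_i}.$$

Hence the selected $m$ is at most $n+\bar\sigma\sqrt{n\log n}+(\beta_J+o(1))\sqrt{n/\log n}$.

Let $F=\sum_iJ_i\mathbf 1\{S_m^i\le h_i\}$. Since $J_i\sqrt m\,\varphi(z_i)=\sigma_i$, equation (13) and the expansion of Mills' ratio yield

$$E_0F=\Big(1+O\Big(\frac1{\log m}\Big)\Big)\frac{\sum_i\sigma_i}{\sqrt{m\log m}}.$$

The summands of $F$ are independent and bounded. The multiplicative Chernoff bound and $N\ge\sqrt n\log^3n$ give

$$P_0(F>\Delta)\le\exp\Big\{-\frac{cN}{\sqrt m\,(\log m)^{3/2}}\Big\}\le\frac1m .$$

Each CUSUM is at least the sum of its last $m$ increments, so Lemma 1(c) gives $\mathrm{EDD}(\rho_J)\le m+2$. The two choices of $J$ have $\beta_J=\beta$ and $\beta_J=\beta+H$.

*Converse for $D^*$.* Now $\theta m\to0$. With $w=0$ we have $u_i\sim\mathcal I_i\sqrt m/\sigma_i$. Substituting (14) into (17) gives the lower bound in (8).

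*Converse for $D_{\rm an}$.* Fix $\eta\in(0,1)$ and put $w=(1-\eta)m\mathcal I_{\max}$. Take an anonymous test of size at most $2m/\gamma$, with alarms and costs as in Appendix D. Let $\mathcal G$ be a group with KLD $\mathcal I_{\max}$, and let

$$\mathcal R=\{i\in\mathcal G:a_i\ge w\},\qquad \mathcal P=\{i:\text{the alarm value of sensor }i\text{ is }1\}.$$

Complementing all bits preserves anonymity, so we may assume $|\mathcal R\cap\mathcal P|\ge|\mathcal R|/2$. For $i\in\mathcal P$, define $Y_i$ by Lemma 2 with this $w$. For $i\notin\mathcal P$, put $Y_i=0$.

Let $\mathcal S$ be the observed alarm set, and let $U=\sum_{i\in\mathcal S}(a_i-m\mathcal I_i)^+$. By (16), $E_0e^{U/(4\sqrt m)}\le C^N$. Hence, for large $m$,

$$P_0(U>Nm^{3/4})\le m^{-3}.\tag{21}$$

We claim that if the test fires and $U\le Nm^{3/4}$, then $\sum_iY_i\ge\Gamma'$.

Since $\Gamma'=m\mathcal I-o(mN)$, property (18) gives

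$$\Gamma'\le c(\mathcal S)\le m\mathcal I+U=\Gamma'+o(mN),$$

$$\sum_i\big(m\mathcal I_i-a_i\mathbf 1\{i\in\mathcal S\}\big)^+=m\mathcal I-c(\mathcal S)+U=o(mN).$$

Each sensor outside $\mathcal S$ contributes $m\mathcal I_i$ to the last sum. Each sensor in $\mathcal G\setminus\mathcal R$ contributes at least $\eta m\mathcal I_{\max}$. Both sets therefore have $o(N)$ elements. It follows that the *reserve* $\mathcal S\cap\mathcal R\cap\mathcal P$ has at least $|\mathcal G|/3$ elements.

The following two exchanges preserve the number of ones, so they preserve triggering.

1. Remove the alarms of one sensor in $\mathcal S\setminus\mathcal P$ and one reserve sensor. The cost falls by at least $w$ plus the cost of the first sensor.
2. Add the alarm of one sensor $i\in\mathcal P\setminus\mathcal S$, and remove that of one reserve sensor. The cost falls by at least $w-a_i$.

If $|\mathcal S\setminus\mathcal P|\ge|\mathcal G|/6$, then $\lfloor|\mathcal G|/6\rfloor$ exchanges of the first kind lower the cost by a constant multiple of $mN$. The cost would fall below $\Gamma'$, contradicting (18). Hence $|\mathcal S\setminus\mathcal P|<|\mathcal G|/6$.

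The reserve is thus large enough to apply the first exchange to every sensor in $\mathcal S\setminus\mathcal P$, and the second to every $i\in\mathcal P\setminus\mathcal S$ with $a_i<w$. The resulting triggering syndrome has cost at most

$$\sum_{i\in\mathcal S\cap\mathcal P}a_i-\sum_{i\in\mathcal P\setminus\mathcal S}(w-a_i)^+=\sum_iY_i .$$

Property (18) proves the claim.

By the claim and (21), the hypothesis of (17) limits the power to $2m^{-3}$. Lemma 1(a) then gives $D_{\rm an}\ge m$. For this $w$, every sensor has $u_i\ge(1-\eta-o(1))\mathcal I_{\max}\sqrt m/\sigma_i$. Using (14) and the monotonicity of $\psi$,

$$D_{\rm an}\ge n+\bar\sigma\sqrt{n\log n}+\big(\beta+H+\bar\sigma\log(1-\eta)-o(1)\big)\sqrt{\frac n{\log n}}.$$

Letting $\eta\to0$ proves (9). ∎
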